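# A short proof that the ex-ante core and bargaining sets coincide for convex Bel coalitional games with a common prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grabisch and Lorenzini proved that the ex-ante core of an ex-ante convex Bel coalitional game equals its ex-ante strong bargaining set when the agents share a probabilistic prior. We give a short proof that uses no theorem of cooperative game theory. A minimal coalition with positive excess divides that excess equally, the coalition is contracted, and the step is repeated. The result is a blocking contract that no coalition can counterblock. The proof works whenever the agents share a belief function and the expected game is convex. Under these assumptions it also covers the ordinary ex-ante bargaining set, whose definition therefore need not be strengthened.

**Keywords:** Bel coalitional games, ex-ante core, bargaining set, convex games

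## 1 Introduction

In a cooperative game, a division of the total worth lies in the core when no coalition can object to it. It lies in a bargaining set when every objection can be answered by a counterobjection. The second requirement is weaker in general, but for convex games the two often agree.

Maschler, Peleg and Shapley [11] proved this agreement for the classical bargaining set. For bargaining sets in the style of Mas-Colell [10], coincidence theorems are due to Dutta, Ray, Sengupta and Vohra [2] and, with infinitely many players, to Einy, Holzman, Monderer and Shitovitz [3]. The deterministic results closest to our setting are those of Izquierdo and Rafels [8, 9]. They concern Shimomura's variants [15], in which an objection must strictly benefit all its members.

When worths are uncertain, agents bargain over state-contingent contracts. Ieong and Shoham [7] studied this situation with a probabilistic prior. The Bel coalitional games of Grabisch and Lorenzini allow the priors to be belief functions (see the survey [6]). Our subject is their coincidence theorem [5, Theorem 10]: *if the agents have a common probabilistic prior and the game is ex-ante convex, then the ex-ante strong bargaining set equals the ex-ante core.*

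The proof in [5] follows the classical route of [11]. It selects a largest coalition of maximum excess and invokes two theorems: the monotonic cover of a convex game is convex, and a convex game has a nonempty core. The resulting vector of gains may have zero coordinates, so it has to be perturbed. A case analysis then shows that the perturbation creates no counterobjection, except possibly from subsets of the objecting coalition. The definition of the strong bargaining set excludes these subsets.

We replace these steps by one induction (Lemma 2), which produces strictly positive gains from the start. Neither auxiliary theorem is needed, nothing is perturbed, and a single inequality rules out all counterobjections. Consequently, Theorem 3 covers both ex-ante bargaining sets, for any common belief function under which the expected game is convex.

Two ingredients have antecedents. Alternating equal division with contraction is the pattern of the egalitarian algorithm of Dutta and Ray [1], and the inequality that justifies it is the one behind Shapley's marginal vectors [14]. Dutta and Ray select a coalition of highest average worth, whereas we take any minimal coalition with positive excess. The contract we use to realize a payoff vector is an allocation of Suijs et al. [17] with equal risk shares. Passing from a stochastic game to a deterministic one in this way is the certainty-equivalent idea of Suijs and Borm [16].

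Sections 2 and 3 give the definitions and relate contracts to payoff vectors. Section 4 proves the theorem. Section 5, which that proof does not use, briefly revisits the results of [5] on the structure of the core and on related solution concepts. Section 6 concludes.

## 2 Preliminaries

### 2.1 Dempster-Shafer theory

Let $\Omega=\{\omega_1,\dots,\omega_d\}$ be the set of states. A *belief function* [13] has the form $\nu(A)=\sum_{E\subseteq A}m(E)$, where $m$ is a probability distribution on the nonempty subsets of $\Omega$. Its dual is $\overline\nu(A)=1-\nu(\Omega\setminus A)$. The corresponding Choquet expectations of $X\in\mathbb R^\Omega$ are (see, e.g., [4])

$$
\mathbb C_\nu(X)=\sum_{E}m(E)\min_{\omega\in E}X(\omega),\qquad
\mathbb C_{\overline\nu}(X)=\sum_{E}m(E)\max_{\omega\in E}X(\omega).
$$

These formulas show that $\mathbb C_\nu\le\mathbb C_{\overline\nu}$, that $\mathbb C_\nu$ is monotone and superadditive, and that

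$$
\mathbb C_\nu(aX+b)=a\,\mathbb C_\nu(X)+b\qquad(a\ge0,\ b\in\mathbb R).\tag{1}
$$

If $\nu$ is a probability measure $\pi$, both expectations equal $\mathbb E_\pi$.

### 2.2 Coalitional games

A *game* on a finite set $N$ is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. It is *convex* if

$$
v(S)+v(T)\le v(S\cup T)+v(S\cap T)\qquad(S,T\subseteq N).
$$

For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$. The *core* $C(v)$ consists of the vectors $x\in\mathbb R^N$ with $x(N)=v(N)$ and $x(S)\ge v(S)$ for all $S$.

Since $x(S)+x(T)=x(S\cup T)+x(S\cap T)$, the *excess game* $S\mapsto v(S)-x(S)$ is convex whenever $v$ is.

## 3 Bel coalitional games

We use the definitions of [5], in the case of a common prior. A *Bel coalitional game* then consists of a set of agents $N=\{1,\dots,n\}$, a game $v_\omega$ on $N$ for each $\omega\in\Omega$, and a belief function $\nu$ whose sets of positive mass cover $\Omega$. Its *expected game* is

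$$
V(S)=\mathbb C_\nu(v_\omega(S)),
$$

where $v_\omega(S)$ is viewed as a function of $\omega$. The Bel coalitional game is *ex-ante convex* if

$$
\mathbb C_{\overline\nu}(v_\omega(S))+\mathbb C_{\overline\nu}(v_\omega(T))\le V(S\cup T)+V(S\cap T)\qquad(S,T\subseteq N).
$$

As $\mathbb C_\nu\le\mathbb C_{\overline\nu}$, ex-ante convexity implies that $V$ is convex.

For nonempty $S\subseteq N$, an *$S$-contract* is a map $\mathbf c:\Omega\to\mathbb R^S$. All contracts are required to be *feasible*, meaning that $\sum_{i\in S}\mathbf c_i(\omega)\le v_\omega(S)$ in every state. A contract is *efficient* if equality holds in every state, and an $N$-contract is called a *grand contract*. Agent $i$ values $\mathbf c$ at

$$
u_i(\mathbf c)=\mathbb C_\nu(\mathbf c_i).
$$

**Definition 1.** Fix a grand contract $\mathbf c^N$. An $S$-contract $\mathbf c^S$ *blocks* $\mathbf c^N$ if $u_i(\mathbf c^S)>u_i(\mathbf c^N)$ for all $i\in S$. A coalition $T$ *counterblocks* $\mathbf c^S$ if some $T$-contract $\mathbf c^T$ satisfies

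$$
u_i(\mathbf c^T)\ge u_i(\mathbf c^S)\quad(i\in T\cap S),\qquad
u_i(\mathbf c^T)\ge u_i(\mathbf c^N)\quad(i\in T\setminus S),
$$

with at least one strict inequality.

**Definition 2.** A grand contract belongs to

- the *ex-ante core* $\mathcal C$ if no contract blocks it;
- the *ex-ante bargaining set* $\mathcal B$ if every contract that blocks it is counterblocked by some coalition;
- the *ex-ante strong bargaining set* $\mathcal B^{s}$ if, for every $S$, every $S$-contract that blocks it is counterblocked by some coalition $T\not\subseteq S$.

Thus $\mathcal C\subseteq\mathcal B^s\subseteq\mathcal B$. The next lemma is all we need to know about uncertainty.

**Lemma 1.** *Let $S\subseteq N$ be nonempty.*

1. *Every $S$-contract $\mathbf c$ satisfies $\sum_{i\in S}u_i(\mathbf c)\le V(S)$.*
2. *Every $z\in\mathbb R^S$ with $z(S)=V(S)$ equals $u(\mathbf c)$ for some efficient $S$-contract $\mathbf c$.*

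*Proof.* Superadditivity, monotonicity and feasibility give $\sum_{i\in S}\mathbb C_\nu(\mathbf c_i)\le\mathbb C_\nu\big(\sum_{i\in S}\mathbf c_i\big)\le V(S)$. For the second part, put

$$
\mathbf c_i(\omega)=z_i+\frac{v_\omega(S)-V(S)}{|S|}.\tag{2}
$$

These payments add up to $v_\omega(S)$, and $u_i(\mathbf c)=z_i$ by (1). ∎

## 4 Convex Bel coalitional games

The following lemma, applied to the excess game, supplies the blocking coalition $S$ and the gains $y$ of its members.

**Lemma 2.** *Let $e$ be a convex game on a finite set $N$. There exist a set $S\subseteq N$, possibly empty, and a vector $y\in\mathbb R^N$, strictly positive on $S$ and zero elsewhere, such that*

$$
y(S)=e(S)\qquad\text{and}\qquad y(T)\ge e(T)\quad\text{for all }T\subseteq N.
$$

*Proof.* We use induction on $|N|$. If $e\le0$, which includes the case $N=\emptyset$, take $S=\emptyset$ and $y=0$.

Otherwise let $A$ be an inclusion-minimal set with $e(A)>0$. It is nonempty, and we put $y_i=e(A)/|A|$ for $i\in A$. Then $y(R)\ge e(R)$ for all $R\subseteq A$, because equality holds for $R=A$ and $e(R)\le0$ for $R\subsetneq A$.

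The game $e'(T)=e(A\cup T)-e(A)$ on $N\setminus A$ is convex, since $T\mapsto A\cup T$ preserves unions and intersections. The induction hypothesis for $e'$ gives a set $S'\subseteq N\setminus A$ and the remaining coordinates of $y$. Put $S=A\cup S'$. Then $y$ is strictly positive on $S$ and zero elsewhere, and $y(S)=e(A)+e'(S')=e(S)$. Finally, for every $T\subseteq N$, convexity applied to $T$ and $A$ gives

$$
e(T)\le e(T\cap A)+e'(T\setminus A)\le y(T\cap A)+y(T\setminus A)=y(T).\qquad∎
$$

**Theorem 3.** *Consider a Bel coalitional game with a common belief function. If its expected game $V$ is convex, and in particular if the game is ex-ante convex, then*

$$
\mathcal C=\mathcal B^s=\mathcal B.
$$

*Proof.* It suffices to show that a grand contract $\mathbf c^N\notin\mathcal C$ is not in $\mathcal B$. Let $x=u(\mathbf c^N)$, apply Lemma 2 to the convex game $e(T)=V(T)-x(T)$, and put $z=x+y$. Then $z_i>x_i$ on $S$, $z_i=x_i$ outside $S$, and

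$$
z(S)=V(S),\qquad z(T)\ge V(T)\quad\text{for all }T\subseteq N.\tag{3}
$$

Some coalition $R$ has a contract blocking $\mathbf c^N$, so $x(R)<V(R)\le z(R)$ by Lemma 1(1). Hence $S\ne\emptyset$. By Lemma 1(2), there is an $S$-contract $\mathbf c^S$ with $u_i(\mathbf c^S)=z_i$ for all $i\in S$. This contract blocks $\mathbf c^N$.

If a coalition $T$ counterblocked $\mathbf c^S$ with a contract $\mathbf c^T$, we would have $u_i(\mathbf c^T)\ge z_i$ for all $i\in T$, with at least one strict inequality. Lemma 1(1) would then give $V(T)>z(T)$, contrary to (3). Therefore $\mathbf c^N\notin\mathcal B$. ∎

For an ex-ante convex game with $\nu=\pi$, the equality $\mathcal C=\mathcal B^s$ is the theorem of [5].

**Example.** Take the game of [5, Example 2], with three agents and two equally likely states. Coalitions of sizes $1,2,3$ are worth $2,6,10$ in the first state and $0,4,8$ in the second, so their expected worths are $1,5,9$. Consider a grand contract valued at $x=(0,2,7)$.

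The construction starts with $A=\{1\}$ and $y_1=e(\{1\})=1$. It then adds agent 2, with $y_2=e(\{1,2\})-e(\{1\})=2$, and stops because $e(N)-e(\{1,2\})=-3$. Thus $S=\{1,2\}$ and $z=(1,4,7)$. The contract (2) pays $(3/2,9/2)$ in the first state and $(1/2,7/2)$ in the second, and no coalition counterblocks it. ⋄

## 5 Structure of the ex-ante core and related solution concepts

Lemma 1 also shortens the arguments of [5, Sections 4 and 5]. We keep the common prior but no longer assume convexity. For $x\in\mathbb R^N$ with $x(N)=V(N)$, let $\ell(x)$ be the grand contract given by (2) with $S=N$ and $z=x$.

### 5.1 The ex-ante core

**Proposition 4.** *A grand contract $\mathbf c$ lies in $\mathcal C$ if and only if $u(\mathbf c)\in C(V)$. If $\nu$ is a probability measure $\pi$, then $(x,w)\mapsto\ell(x)+w$ is an affine bijection from $C(V)\times L$ onto $\mathcal C$, where*

$$
L=\Big\{w\in\mathbb R^{N\times\Omega}:\ \sum_{i\in N}w_i(\omega)=0\ \text{ for all }\omega,\quad \mathbb E_\pi(w_i)=0\ \text{ for all }i\Big\}
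$$

*has dimension $(n-1)(d-1)$.*

*Proof.* Let $x=u(\mathbf c)$. If some $S$-contract blocks $\mathbf c$, then $x(S)<V(S)$ by Lemma 1(1). Conversely, if $x(S)<V(S)$, dividing the difference equally and applying Lemma 1(2) yields a blocking contract. Since $x(N)\le V(N)$, the first claim follows.

Now let $\nu=\pi$. As $\pi$ has full support, a grand contract with $x(N)=V(N)$ is efficient. Hence $\mathbf c\mapsto\big(u(\mathbf c),\,\mathbf c-\ell(u(\mathbf c))\big)$ maps $\mathcal C$ into $C(V)\times L$. Conversely, for $(x,w)\in C(V)\times L$, the contract $\ell(x)+w$ is efficient and is valued at $x$, so it lies in $\mathcal C$. The two maps are mutually inverse.

In an element of $L$, the entries $w_i(\omega_j)$ with $i\ge2$ and $j<d$ can be chosen freely. The zero sums determine $w_1(\omega_j)$ for $j<d$, and the zero expectations determine all $w_i(\omega_d)$. The sum in state $\omega_d$ then vanishes automatically. ∎

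Suppose that $\nu=\pi$ and that the polytope $C(V)$ is nonempty. It follows that $L$ is both the lineality space and the recession cone of $\mathcal C$. The minimal faces of $\mathcal C$, whose points are the pseudo-vertices of [5], are the sets $\ell(x)+L$ with $x$ a vertex of $C(V)$.

### 5.2 The ex-ante prenucleolus and the ex-ante kernel

For a vector $x\in\mathbb R^N$, put $e(S)=V(S)-x(S)$ and $s_{ij}=\max\{e(S):i\in S,\ j\notin S\}$ for $i\ne j$. For a grand contract $\mathbf c$, these quantities are taken at $x=u(\mathbf c)$.

The *ex-ante kernel* consists of the grand contracts with $s_{ij}=s_{ji}$ for all $i\ne j$. The *ex-ante prenucleolus* consists of the efficient grand contracts whose list of excesses, in decreasing order, is lexicographically smallest among efficient grand contracts.

Here we use one classical fact [12, Chapter 5]. On the hyperplane $x(N)=V(N)$, this list has a unique lexicographic minimizer $\mathscr N(V)$, and $s_{ij}=s_{ji}$ holds at $\mathscr N(V)$ for all $i\ne j$.

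**Proposition 5.**

1. *The ex-ante prenucleolus consists of the efficient grand contracts with $u(\mathbf c)=\mathscr N(V)$. It is nonempty and contained in the ex-ante kernel.*
2. *Every $\mathbf c$ in the ex-ante kernel with $\sum_{i\in N}u_i(\mathbf c)=V(N)$ belongs to $\mathcal B^s$. In particular, $\mathcal B^s$ contains the ex-ante prenucleolus.*

*Proof.* 1. By Lemma 1, the valuations $x$ of efficient grand contracts satisfy $x(N)\le V(N)$, and every $x$ with $x(N)=V(N)$ occurs. If $x(N)<V(N)$, raising all coordinates equally until equality holds lowers the excess of every nonempty coalition. The minimization therefore takes place on the hyperplane $x(N)=V(N)$, where the classical fact applies.

2. Let $x=u(\mathbf c)$ and let $\mathbf c^S$ block $\mathbf c$. Put $y_i=u_i(\mathbf c^S)-x_i$ on $S$ and $y_i=0$ elsewhere. Then $e(S)\ge y(S)>0=e(N)$, so $S\neq N$. Choose $i\in S$ and $j\notin S$, and a coalition $T$ containing $j$ but not $i$ with $e(T)=s_{ji}$. Then
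$$
e(T)=s_{ij}\ge e(S)\ge y(S)>y(T).
$$
Give each $k\in T$ the amount $x_k+y_k$ plus an equal share of $e(T)-y(T)$. By Lemma 1(2), the coalition $T\not\subseteq S$ counterblocks $\mathbf c^S$. ∎

The inclusion of the ex-ante kernel in $\mathcal B$ is stated in [5] without the condition $\sum_iu_i(\mathbf c)=V(N)$, but some such condition is necessary. With two agents and $v_\omega\equiv0$, the constant contract $(-1,-1)$ is feasible and lies in the ex-ante kernel. It is not in $\mathcal C$, so by Theorem 3 it is not in $\mathcal B$.

## 6 Conclusion

With a common belief function and a convex expected game, repeated equal division and contraction produces, against any grand contract outside the ex-ante core, a blocking contract that cannot be counterblocked. Grabisch and Lorenzini [5, Section 7] ask whether their strengthening of the bargaining set is the weakest one that yields coincidence with the core for convex games. Theorem 3 shows that no strengthening is needed. Lemma 1 relies on the common prior, and we make no claim about agents whose priors differ.
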